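# When Can Non-Conflicting Tuples Be Independent? Thresholds for Probabilistic Databases under Binary Denial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denial constraints make some tuples of a probabilistic database mutually exclusive. We ask when the other tuples can still be treated as independent. A model is *$k$-independent* if every conflict-free set of at most $k$ tuples occurs with the product of its marginal probabilities. For every fixed $k\ge2$ and every fixed set of binary denial constraints, we determine, up to a factor polylogarithmic in the number of tuples, the largest scaling of the marginals that admits such a model. At this precision the only obstruction is a pair of tuple sets $A,B$ in complete conflict for which $p(A)\,p(B)^{\lfloor k/2\rfloor}$ is large, where $p(\cdot)$ is the sum of the marginals. The threshold can be estimated with a near-linear number of arithmetic operations. The main step applies to all conflict graphs: a model exists once the $L^{\lfloor k/2\rfloor+1}$ norm of the weighted adjacency operator is polylogarithmically small. Finally, all $2m$-independent models agree, within a factor $2^m$, on the probability of each answer to a conjunctive query with $m$ atoms.

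## 1. Introduction

A probabilistic database (PDB) gives a probability to each tuple and leaves the joint distribution to be supplied by a semantics. Tuple independence [1] supplies a single distribution, but ignores integrity constraints. Flesca, Furfaro and Parisi [2] instead admit every distribution that has the given marginals and respects a set of denial constraints. This makes no unwarranted assumption, but the resulting probability ranges for query answers can be very wide.

Section 6.3 of [2] briefly considers a middle course, in which two tuples are independent unless they conflict. It is set aside because, on a three-tuple instance, it contradicts the data. That example leaves a question: *on which databases is this assumption consistent?* We answer it for binary constraints, up to a polylogarithmic scaling of the marginals, and for independence of any fixed order.

### Motivating Example

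Consider *Origin(Source, Product, Country, P)* with the functional dependency (FD) *Product → Country*. Four sources report on one product. Tuple $t_0$ says Italy and has probability $p_0$. Tuples $t_1,t_2,t_3$ say France and have probability $1/2$ each. Thus $t_0$ conflicts with each of the others.

***Case 1 (No independence).*** The database is consistent iff $p_0\le1/2$. For $p_0=1/4$, the query "does some source report France?" has probability range $[1/2,3/4]$.

***Case 2 (Independent pairs).*** Let $K$ count the tuples among $t_1,t_2,t_3$ that are present. Pairwise independence gives $\mathbb E(K-2)^2=1$. Since $t_0$ forces $K=0$, we need $p_0\le1/4$. This is attained by choosing an even-sized subset of $\{t_1,t_2,t_3\}$ uniformly and adding $t_0$ to the empty one. For $p_0=1/4$, the query now has probability exactly $3/4$.

***Case 3 (Independent triples).*** Now $\Pr[K=0]=1/8$, so we need $p_0\le1/8$.

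With $N$ reports of France, full independence requires $p_0\le2^{-N}$. Independence of a fixed order $k$ requires only $p_0=O(N^{-\lfloor k/2\rfloor})$, and this order is attained [3, 4]. In a general database, obstructions of this kind overlap and occur at many scales, and one distribution must overcome all of them at once.

### Main contribution

1. *Consistency checking.* For fixed $k\ge2$ and fixed binary denial constraints, complete bipartite conflicts determine the consistency threshold up to a polylogarithmic factor (Theorem 1). This rests on a sufficient condition valid for every conflict graph (Theorem 2). On irregular graphs, that condition can allow polynomially larger marginals than Shearer's criterion [5], which is exact for independence of all orders.

2. *Query evaluation.* If $2m$-independent models exist, a polynomial-size linear program gives the probability of each answer to a fixed $m$-atom conjunctive query in all of them, within a factor $2^m$ (Theorem 3).

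We also show that the form of the constraints matters. For $k\ge4$, the converse of Theorem 2 fails by a polynomial factor on arbitrary graphs (Proposition 1).

## 2. Fundamental notions

### 2.1. Constraints and conflict graphs

A *binary denial constraint* has the form $\neg[R_1(\vec x)\wedge R_2(\vec y)\wedge\phi]$, where $\phi$ is a conjunction of comparisons ($=,\ne,<,\le,>,\ge$) between variables or constants. FDs can be expressed by such constraints. We fix a schema and a finite set $\mathcal{IC}$ of binary denial constraints.

A PDB instance is a set $V$ of $n\ge2$ tuples with marginals $p_v\in(0,1]$. We assume that no tuple violates $\mathcal{IC}$ by itself, as otherwise there is no model. The *conflict graph* joins two tuples if together they violate $\mathcal{IC}$, and $N[v]$ consists of $v$ and its neighbors. A set is *conflict-free* if it contains no edge. A *biclique* is an ordered pair $(A,B)$ of disjoint sets such that every tuple of $A$ conflicts with every tuple of $B$. Conflicts inside $A$ or $B$ are allowed.

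### 2.2. Notation

We write $p(S)=\sum_{v\in S}p_v$ for the *mass* of $S$, and $x^S=\prod_{v\in S}x_v$ for any vector $x$. Throughout, $k\ge2$ is fixed, and
$$j=\lfloor k/2\rfloor,\qquad q=j+1,\qquad L=\log_2(2n).$$
The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $k$, except in Theorem 1 and Lemma 2, where they may also depend on the schema and on $\mathcal{IC}$.

## 3. PDBs under default independence

A *model*, in the sense of [2], is a random conflict-free set $X\subseteq V$ with $\Pr[v\in X]=p_v$ for all $v$.

**Definition 1 ($k$-independent model).** A model $X$ is *$k$-independent* if $\Pr[S\subseteq X]=p^S$ for every conflict-free $S$ with $|S|\le k$.

The case $k=2$ is the semantics set aside in [2]. If $X$ is $k$-independent and we keep each of its tuples independently with probability $\theta$, we obtain a $k$-independent model for the marginals $\theta p$. So the following number decides which scalings are consistent.

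**Definition 2 (Threshold).** $\theta_k$ is the largest $\theta$ such that the marginals $\theta p$ admit a $k$-independent model.

In particular, the instance itself has a $k$-independent model iff $\theta_k\ge1$. We compare $\theta_k$ with two parameters.

**Definition 3 (Biclique index and conflict norm).** The *biclique index* $\beta_k$ is the maximum of the marginals $p_v$ and of
$$\big(p(A)\,p(B)^j\big)^{1/q}$$
over all bicliques $(A,B)$. The *conflict norm* $\lambda_k$ is the norm of the operator
$$(Mf)(u)=\sum_{v\in N[u]}p_vf(v)$$
on the space $L^q(p)$, where $\|f\|_q^q=\sum_vp_v|f(v)|^q$.

Both parameters scale linearly with $p$. Applying $M$ to the indicator of $B$, or of a single tuple, shows that $\beta_k\le\lambda_k$.

## 4. Consistency checking

**Theorem 1 (Threshold under binary constraints).** *Fix $k\ge2$ and a set of binary denial constraints. Every instance satisfies*
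$$\frac{c}{L^{C}\,\beta_k}\ \le\ \theta_k\ \le\ \frac{C}{\beta_k}.$$
*Moreover, $\theta_k$ can be approximated within a factor $L^{C}$ using $O(nL^{C})$ arithmetic operations and comparisons.*

Thus a large biclique index refutes the independence assumption, and a polylogarithmically small one guarantees that it is consistent. The same bounds hold for $\theta_{2j}$ and $\theta_{2j+1}$. We prove the theorem in three steps.

### 4.1. The obstruction arising from bicliques

**Lemma 1.** *For any conflict graph, if a $k$-independent model exists, then $\beta_k\le C$.*

*Proof.* Let $X$ be such a model, with indicators $X_v$. Let $(A,B)$ be a biclique with masses $a,b$. For every set $U$,
$$\operatorname{Var}|X\cap U|=\sum_{u\in U}p_u\big(1-p(N[u]\cap U)\big).\tag{1}$$
With $U=A$, the second-moment inequality gives $\Pr[X\cap A\ne\emptyset]\ge a/(1+a)$. With $U=B$, nonnegativity of the variance shows that $B'=\{u\in B:p(N[u]\cap B)\le2\}$ has mass $b'\ge b/2$.

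Suppose $b\ge1$, and expand
$$\mathbb E\big(|X\cap B'|-b'\big)^{2j}=\sum_{v_1,\dots,v_{2j}\in B'}\mathbb E\prod_{i}(X_{v_i}-p_{v_i}).$$
Link two positions if their tuples are equal or in conflict. Since $2j\le k$, each expectation factors over the connected classes of positions. A class with one position contributes zero, so only terms with at most $j$ classes remain.

A class whose set of tuples is $U$ contributes at most $2^{2j}p^U$ in absolute value. The sum of $p^U$ over all choices of tuples for one class is at most $Cb'$. Indeed, along a spanning tree of $U$, the root contributes $b'$ and each further tuple contributes at most $2$.

The moment is therefore at most $Cb'^j$, whence $\Pr[X\cap B'=\emptyset]\le Cb^{-j}$. As $X$ cannot meet both $A$ and $B$, we get $a/(1+a)\le C_0b^{-j}$ for some constant $C_0\ge1$.

Put $b_0=(2C_0)^{1/j}$. If $b\ge b_0$, then $a\le1$ and $ab^j\le2C_0$. If $a\ge b_0$, then symmetrically $b\le1$ and $ab^j\le a^jb\le2C_0$. Otherwise $ab^j\le b_0^{q}$. Finally, all marginals are at most $1$. ∎

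### 4.2. A sufficient condition for every conflict graph

**Theorem 2 (Norm criterion).** *Fix $k\ge2$. For every graph on $n$ vertices and all marginals, a $k$-independent model exists whenever $\lambda_k\le cL^{-C}$. Equivalently, $\theta_k\ge c/(L^C\lambda_k)$.*

The proof is in the Appendix, and its plan is as follows. We orient the conflicts, sample tuples independently, and delete each sampled tuple that has a sampled in-neighbor. The result is conflict-free, but tuples with common in-neighbors are now correlated. A second random deletion cancels these correlations up to order $k$.

The difficulty is to construct this second deletion, which needs a random vector with prescribed cumulants and small coordinates. We obtain it by a recursion that removes one position of a cumulant tensor at a time. Each step creates one error tensor, and a suitable cost controls that tensor as well.

**Example 1.** Let all marginals equal $p_0$. Suppose the graph has maximum degree $\Delta$ and an orientation with in-degrees at most $d\le\Delta$. Hölder's inequality, applied to the two directions of the arcs, gives
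$$\lambda_k\le p_0\big(1+2(d\Delta^j)^{1/q}\big).$$
So marginals of order $(d\Delta^j)^{-1/q}L^{-C}$ are admissible. For forests and planar graphs this is $\Delta^{-j/(j+1)}L^{-C}$. Independence of all orders requires $p_0\le(1-p_0)^\Delta$ at a maximum-degree vertex of a forest, and hence $p_0=O(\log\Delta/\Delta)$. □

### 4.3. The role of the syntactic form of the constraints

**Lemma 2.** *For a fixed set of binary denial constraints, there is a number $\tilde\beta\le\beta_k$ with $\lambda_k\le CL^C\tilde\beta$. Its $q$-th power can be computed with $O(nL^C)$ arithmetic operations and comparisons.*

*Proof.* A *block relation* is a set $\{(u,v):f(u)=g(v)\}$, where $f,g$ are partial functions on $V$. It is a union of products $A_x\times B_x$, in which the $A_x$ are pairwise disjoint and so are the $B_x$. Block relations are closed under intersection. A condition on one tuple is a block relation, and so is an equality between attributes of the two tuples.

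For a comparison $u[A]<v[B]$, replace the values by their ranks, written with $O(L)$ bits. The comparison holds iff, at some position, the preceding bits agree, $u$ has bit $0$ and $v$ has bit $1$. It is thus a union of $O(L)$ block relations. The other comparisons are unions of those already treated.

Consequently, the ordered conflicting pairs form a union of $O(L^C)$ block relations, each of which can be found by sorting. Every nonempty product $A_x\times B_x$ in them is a biclique. Define $\tilde\beta$ as in Definition 3, using only these bicliques.

For one block relation and any function $\varphi\ge0$, Hölder's inequality gives
$$\sum_xp(A_x)\Big(\sum_{v\in B_x}p_v\varphi(v)\Big)^q\le\sum_xp(A_x)p(B_x)^j\sum_{v\in B_x}p_v\varphi(v)^q\le\tilde\beta^q\|\varphi\|_q^q.$$
The diagonal part of $M$ has norm $\max_vp_v\le\tilde\beta$. The claim follows by the triangle inequality. ∎

*Proof of Theorem 1.* Lemma 1, applied to $\theta_kp$, gives the upper bound. Theorem 2 and Lemma 2 give $\theta_k\ge c/(L^C\tilde\beta)\ge c/(L^C\beta_k)$. Since also $\theta_k\le C/\tilde\beta$, the number $1/\tilde\beta$ is the required approximation. ∎

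## 5. Querying PDBs under default independence

Without independence, two unrelated tuples of probability $1/2$ have a conjunction whose probability ranges over $[0,1/2]$. Independence of a bounded order is enough to bound the ratio between the ends of every such range.

Fix a conjunctive query with $m$ atoms and a candidate answer. A *witness* is a conflict-free set of tuples that is the image of a match producing this answer. Let $\tau$ be the maximum of $\sum_Wz_W$ over nonnegative weights on witnesses, subject to
$$\sum_{W\supseteq S}z_W\le p^S\qquad\text{for every subset }S\text{ of a witness, including }\emptyset.$$
For a fixed query, this linear program has polynomial size.

**Theorem 3 (Query answers).** *In every $2m$-independent model, the probability of the answer lies in $[2^{-m}\tau,\ \tau]$.*

*Proof.* By duality, there are $y_S\ge0$ with $\sum_Sy_Sp^S=\tau$ and $\sum_{S\subseteq W}y_S\ge1$ for every witness $W$. The indicator of the answer is at most $\sum_Sy_S\mathbf 1[S\subseteq X]$, which has expectation $\tau$.

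For the lower bound, take optimal weights and put $Z=\sum_Wz_W\mathbf 1[W\subseteq X]/p^W$. Then $\mathbb EZ=\tau$. The union of two witnesses either contains a conflict or occurs with the product of its marginals. Hence
$$\mathbb EZ^2\le\sum_{W,W'}\frac{z_Wz_{W'}}{p^{W\cap W'}}\le\sum_Wz_W\sum_{S\subseteq W}\frac{1}{p^S}\sum_{W'\supseteq S}z_{W'}\le2^m\tau.$$
For $\tau>0$, this gives $\Pr[Z>0]\ge\tau^2/(2^m\tau)$. ∎

Theorem 1 with $k=2m$ describes when the models needed here exist. This is why orders above $2$ matter even for queries with one join.

## 6. Extension to arbitrary conflict graphs

For $k\in\{2,3\}$, Theorem 2 is tight up to its polylogarithmic factor on every graph. Indeed, in a $2$-independent model,
$$\operatorname{Var}\sum_vf(v)X_v=\|f\|_2^2-\langle f,Mf\rangle,$$
so the Perron eigenvalue $\lambda_k$ of $M$ is at most $1$. For larger $k$, the converse needs a restriction on the graph, such as the one used in Lemma 2.

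**Proposition 1.** *For every $k\ge4$, there are arbitrarily large graphs, with marginals, for which $\theta_k\ge1$ and $\lambda_k\ge cn^{c}$.*

*Proof.* Let $Q$ be a prime and $a=3^{-k-1}$. The vertices are the elements of $F=\mathbb F_{Q^2}$, with marginal $1/2$ each, and the polynomials over $F$ of degree less than $k$, with equal marginals of total mass $a$. The polynomials form a clique. A polynomial $u$ conflicts with $x\in F$ iff $u(x)\in\mathbb F_Q$.

With probability $a$, choose a uniform polynomial, and add each element not in conflict with it independently with probability $1/2$. In this branch, the signs $\xi_x=2X_x-1$ satisfy $\mathbb E\xi^S=(-1/Q)^{|S|}$ for $|S|\le k$.

Otherwise choose no polynomial, and choose signs on $F$ with moments $-\frac a{1-a}(-1/Q)^{|S|}$ for $1\le|S|\le k$. The squares of these moments sum to at most $3a^2/(1-a)^2\le9^{-k}$, so such signs exist by Lemma 3 in the Appendix. The mixture of the two branches is a $k$-independent model.

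A uniform polynomial conflicts with $Q$ elements on average. Testing $M$ on the indicator of $F$ and using convexity gives $\lambda_k^q\ge a(Q/2)^q/(Q^2/2)$. This is at least $cQ$, because $q\ge3$, while $n=Q^{2k}+Q^2$. ∎

## 7. Related work

*Probability setting.* A model that is $k$-independent for every $k$ is unique, and is known as Shearer's measure [5, 6, 7]. It exists when $\max_vp(N[v])\le1/e$. This maximum is the norm of $M$ on $L^\infty$, so Theorem 2 can be read as a finite-order counterpart of the local lemma. On regular graphs with equal marginals, the classical condition is better than ours by a polylogarithmic factor. Our gain is on irregular instances.

Prescribing finitely many correlations is the realizability problem for point processes. The general sufficient conditions of Ambartzumian and Sukiasian [8] and of Kuna, Lebowitz and Speer [9] are also of maximum-degree type. The variance obstruction (1) is standard there.

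The closest finite-order results are those of Benjamini, Gurel-Gurevich and Peled [3] and of Peled, Yadin and Yehudayoff [4]. They estimate the largest probability that identically distributed $k$-wise independent bits are all $1$. In our terms they treat one star with equal leaf marginals, with sharper bounds than ours, and the exponent $\lfloor k/2\rfloor$ appears there. Lemma 1 adapts their moment obstruction. Ramachandra and Natarajan [10] give exact bounds for pairwise independent events with unequal marginals. We know of no earlier criterion that exploits finite order on general graphs in this way.

Several tools are borrowed. The first deletion is a form of Matérn thinning [11]. The weights in Lemma 7 come from the iteration of Coifman, Jones and Rubio de Francia [12]. The last correction is in the spirit of Alon, Goldreich and Mansour [13]. Lemma 2 uses the usual decomposition behind range searching [14].

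*DB setting.* Ordinary consistency is NP-complete already for two FDs [2]. Hardness of related probability bounds is studied in [15]. The alternative proposed in [2] assumes independence only between connected components of the conflict graph, so it imposes nothing on a connected instance. Conditioning an independent PDB on the constraints [16] always gives a distribution when the constraints have positive probability, but it changes the marginals tuple by tuple. Theorem 3 applies the familiar duality between fractional covers and spread measures, together with a second-moment argument (see [17, 18]).

## 8. Conclusions and Future work

Under fixed binary denial constraints, bicliques determine the threshold for independence of every fixed order $k\ge2$, up to a polylogarithmic factor. We do not know whether this factor can be made constant, even for FDs. Our proof establishes that a model exists, and we have not derived an efficient sampler from it. Constraints of higher arity, and orders $k$ that grow with $n$, also remain open.

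## Appendix A. Proofs

All constants in this appendix depend only on $k$. For a random variable $Z$, we write $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$. We use two standard facts.

**Fact 1** (Bonami; see [19, Chapter 9]). A polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\|f\|_4\le3^{k/2}\|f\|_2$. By Hölder's inequality, $\|f\|_2\le3^k\|f\|_1$.

**Fact 2.** Let $r\ge2$.

- A Poisson variable of mean $\mu$ has $r$-norm $O(\mu+r)$.
- If the $g_v$ are independent, centered and bounded by a constant, then $\|\sum_va_vg_v\|_r=O(\sqrt r\,\|a\|_2)$.
- A sum of independent Bernoulli variables with mean at most $\mu$ reaches $x\ge6\mu$ with probability at most $2^{-x}$.

### A.1. Random vectors with prescribed cumulants

**Lemma 3.** *Let real numbers $a_S$ be given for the subsets $S$ of a finite set with $1\le|S|\le k$. If $\sum_Sa_S^2\le9^{-k}$, then there are random signs $\xi$ with $\mathbb E\xi^S=a_S$ for all these $S$.*

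*Proof.* On polynomials of degree at most $k$, consider the functional $f\mapsto\sum_Sa_S\hat f(S)$, where $\hat f(S)$ is the coefficient of $\xi^S$. By Fact 1, its norm with respect to $\|\cdot\|_1$ is at most $1$. By the Hahn–Banach theorem, it is integration against a function $\psi$ with $|\psi|\le1$. It vanishes on constants, so $1+\psi$ is a probability density with the required moments. ∎

Let $Y$ be a set of at most $n$ elements. We compute with polynomials in commuting variables $(h_v)_{v\in Y}$, setting every $h_v^2$ and every monomial of degree above $k$ to zero. For a random vector $Z\in\mathbb R^Y$,
$$\mathbb E\exp\Big(\sum_vh_vZ_v\Big)=\sum_{|S|\le k}\mathbb E[Z^S]\,h^S.$$
We say that $Z$ *realizes* $F$ if this expression equals $\exp F$. A sum of independent vectors realizes the sum of what they realize.

A *tensor of order $i$* is a function $e:Y^i\to\mathbb R$. We put
$$e(h)=\sum e(v_1,\dots,v_i)\,h_{v_1}\cdots h_{v_i}.$$
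Permuting the positions of $e$ does not change $e(h)$.

Let $(g_v)_{v\in Y}$ be independent copies of a fixed, finitely supported variable whose first $k$ moments are those of a standard normal. Gaussian quadrature provides such a variable. For a tensor $e$ of order $i\ge2$ and $T,T'\in Y^{i-1}$, define
$$e_g(T)=\sum_vg_v\,e(v,T),\qquad e^*(T,T')=\tfrac12\sum_ve(v,T)\,e(v,T').$$

**Lemma 4 (Removing one position).** *Let $2\le i\le k$. If, conditionally on $g$, the vector $Z'$ realizes $e_g(h)$, then $g+Z'$ realizes $e(h)+e^*(h)$. Moreover, there is $\Gamma=\Gamma(g)\ge1$ such that $|e_g(T)|\le\Gamma\,\|e(\cdot,T)\|_2$ for all $T$, and $\|\Gamma\|_s\le C\sqrt s$ for all $s\ge L$.*

*Proof.* Put $x_v=h_v+e(v,\cdot)(h)$. This has no constant term, so $x_v^{k+1}=0$. Therefore
$$\mathbb E\exp\Big(\sum_vh_v(g_v+Z'_v)\Big)=\mathbb E\exp\Big(\sum_vg_vx_v\Big)=\exp\Big(\tfrac12\sum_vx_v^2\Big).$$
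Since $h_v^2=0$, the last exponent is $e(h)+e^*(h)$.

Let $\Gamma$ be the maximum of $1$ and the ratios $|e_g(T)|/\|e(\cdot,T)\|_2$ with nonzero denominator. There are at most $n^k\le2^{ks}$ ratios, and each has $s$-norm $O(\sqrt s)$ by Fact 2. ∎

**Definition 4 (Profile and cost).** A tensor $e$ of order $i\le k$ has *profile* $(D_1,\dots,D_i)$, with all $D_a>0$, if there are size bounds $b_1,\dots,b_i\ge1$ and finitely many boxes $B=B_1\times\dots\times B_i$, with weights $\pi_B\ge0$, such that $|B_a|\le b_a$ and
$$|e|\le(b_1\cdots b_i)^{-1/2}\sum_B\pi_B\mathbf 1_B,\qquad\sum_{B:\,v\in B_a}\pi_B\le D_a\quad\text{for all }v,a.$$
We call $D_a$ the *load* of position $a$. With the positions ordered so that $D_1\ge\dots\ge D_i$, the *cost* of the profile is
$$\Phi=D_1^{\,2j+1-i}D_2\cdots D_i.$$

The cost is a product of $2j$ loads, counted with repetition. If $i\le2j$, every position occurs in it. If $i=2j+1$, only a largest load is omitted.

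**Lemma 5 (Realization).** *Let $K\ge1$ and $r\ge L$. If a tensor $e$ of order $i\le k$ has a profile of cost at most $K$, then $e(h)$ is realized by a vector $Z$ with $\|Z_v\|_r\le(Kr)^C$ for all $v$.*

*Proof.* Order the loads decreasingly, and let $\mu$ be the number of positions with the smallest load. We use downward induction on $\mu$ and, for fixed $\mu$, upward induction on $i$. There are finitely many pairs $(\mu,i)$, so one constant $C$ will serve for all of them.

*Case $\mu=i$.* All loads equal some $D$ with $D^{2j}\le K$, so $D\le K$. Write $e=\sum_B\pi_Be_B$ with $|e_B|\le(b_1\cdots b_i)^{-1/2}\mathbf 1_B$. Then $\|e_B\|_2\le1$, so the coefficients of $e_B(h)$ have Euclidean norm at most $\sqrt{k!}$.

Put $C_0=3^k\sqrt{k!}$. Lemma 3 gives a vector $\xi_B$, consisting of signs on $B_1\cup\dots\cup B_i$ and zeros elsewhere, with
$$\mathbb E\exp\Big(\sum_vh_v\xi_{B,v}\Big)=1+e_B(h)/C_0.$$
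The sum of a Poisson$(C_0\pi_B)$ number of independent copies of $\xi_B$ realizes $\pi_Be_B(h)$. Add these vectors independently over all boxes. Each coordinate of the result is bounded in absolute value by a Poisson variable of mean at most $C_0kK$, and Fact 2 applies.

*Case $\mu<i$.* Position $1$ does not have the smallest load. By the triangle inequality,
$$\|e(\cdot,T)\|_2\le(b_2\cdots b_i)^{-1/2}\sum_B\pi_B\mathbf 1[T\in B_2\times\dots\times B_i].$$
So $e_g$ has profile $(\Gamma D_2,\dots,\Gamma D_i)$, with the same $\mu$ and smaller order. Its cost is
$$\Gamma^{2j}D_2^{\,2j+1-i}D_2\cdots D_i\le\Gamma^{2j}K.$$
By induction, for each value of $g$ we can realize $e_g(h)$ by a vector $Z'$ whose coordinates have conditional $r$-norm at most $(\Gamma^{2j}Kr)^C$. Averaging over $g$ and using Lemma 4, we find that $g+Z'$ realizes $e(h)+e^*(h)$, with $r$-norms at most $(Kr)^{C'}$.

If $2(i-1)>k$, then $e^*(h)=0$ and we are done. Otherwise $i\le j+1$, and we must cancel $e^*$. For each ordered pair of boxes $B,B'$, take the box
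$$B_2\times\dots\times B_i\times B'_2\times\dots\times B'_i$$
with weight $\pi_B\pi_{B'}|B_1\cap B'_1|/b_1$. With the inherited size bounds, these boxes dominate $e^*$ as Definition 4 requires. For each $B$,
$$\sum_{B'}\pi_{B'}\,|B_1\cap B'_1|/b_1\le D_1.$$
Hence $-e^*$ has a profile consisting of two copies of $(D_1D_2,\dots,D_1D_i)$. Its cost is
$$\big(D_1^{\,j}D_2^{\,j+1-i}D_2\cdots D_i\big)^2\le\Phi^2\le K^2,$$
where we used $D_2\le D_1$ and $j+1-i\ge0$. Its smallest load occurs $2\mu>\mu$ times. By induction, $-e^*(h)$ is realized with $r$-norms at most $(K^2r)^C$. Adding an independent realization of it to $g+Z'$ completes the proof. ∎

### A.2. Cancelling the correlations caused by deletions

**Lemma 6 (Compensation).** *There is a constant $C_1$ with the following property. Let $r\ge\max(L,2k)$, $\Lambda=r^{-C_1}$ and $t\le r$. Let finitely many sets $N_u=\bigcup_{l=0}^tN_u^l\subseteq Y$ have weights $\varepsilon_u\ge0$. Suppose that there are numbers $b_l\ge1$ such that*
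$$|N_u^l|\le b_l,\qquad\sum_{u:\,v\in N_u^l}\varepsilon_u\le\Lambda b_l^{-j}\tag{2}$$
*for all $u$, $v$ and all levels $l$. Put*
$$R(S)=\exp\sum_{u:\,N_u\cap S\ne\emptyset}\varepsilon_u.$$
*Then there is a random set $W\subseteq Y$ such that, for $|S|\le k$,*
$$\big|\Pr[S\subseteq W]-4^{-|S|}R(S)\big|\le(ne^{-r})^{1/2}.$$

*Proof.* For nonempty $T$, put $\varepsilon(T)=\sum_{u:\,T\subseteq N_u}\varepsilon_u$. This decreases as $T$ grows. Taking $C_1$ large, we have $\varepsilon(T)\le(t+1)\Lambda\le1/2$.

*Step 1: the required cumulants.* By inclusion–exclusion,
$$R(S)=\prod_{v\in S}R(\{v\})\prod_{T\subseteq S,\ |T|\ge2}(1+f_T),\qquad f_T=\exp\big((-1)^{|T|-1}\varepsilon(T)\big)-1.$$
Expand the second product and group the chosen sets $T$ into connected components. This gives
$$\sum_{|S|\le k}h^S\prod_{T\subseteq S,\ |T|\ge2}(1+f_T)=\exp\Big(\sum_vh_v+\sum_{|S|\ge2}\kappa(S)h^S\Big),\tag{3}$$
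where $\kappa(S)$ is the sum of $\prod_{T\in\mathcal F}f_T$ over the connected families $\mathcal F$ of sets of size at least $2$ with union $S$.

A *skeleton* on a set is a family of subsets of size at least $2$ whose element–subset incidence graph is a tree containing all the elements. Order a connected family so that each member meets the union of the earlier ones, starting with a member other than $S$ if there is one. From each later member keep its new elements and one old element, and discard members with no new element. This produces a skeleton. Since $|f_T|\le2\varepsilon(T)\le1$, we obtain
$$|\kappa(S)|\le C\sum_{\mathcal T\text{ skeleton on }S}\ \prod_{T\in\mathcal T}\varepsilon(T).\tag{4}$$

If $|S|=2j+1$, the same bound holds for $|\kappa(S)-\varepsilon(S)|$ using only skeletons with at least two members. Indeed, every family other than $\{S\}$ produces such a skeleton. For the remaining family and distinct $v,z\in S$,
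$$|f_S-\varepsilon(S)|\le\varepsilon(S)^2\le\varepsilon(S\setminus\{z\})\,\varepsilon(\{v,z\}).$$

Put $\delta=\Lambda^{1/k}$. Our aim is to realize
$$F=\sum_{|S|\ge2}\delta^{-|S|}\kappa(S)h^S$$
with $r$-norms at most $r^{C}$, where $C$ does not depend on $C_1$.

Let $Z^0=\sum_u(P_u-\mathbb EP_u)\mathbf 1_{N_u}$, with independent Poisson variables $P_u$ of means $\varepsilon_u/\Lambda$. This vector realizes $\Lambda^{-1}\sum_{|S|\ge2}\varepsilon(S)h^S$, and its coordinates have $r$-norm $O(r)$. Subtract this polynomial from $F$. The remaining coefficients are bounded by $C\Lambda^{-1}$ times the sum in (4). When $|S|=2j+1=k$, we have $\delta^{-|S|}=\Lambda^{-1}$, so only skeletons with at least two members are needed.

Given a skeleton $\mathcal T$ on the positions $\{1,\dots,i\}$, assign a level $l(x)$ to each incidence $x=(T,a)$ with $a\in T\in\mathcal T$. Write $b_x=b_{l(x)}$, and define
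$$E(v_1,\dots,v_i)=\prod_{T\in\mathcal T}\ \sum_u\varepsilon_u\prod_{a\in T}\mathbf 1\big[v_a\in N_u^{l(T,a)}\big].$$
There are at most $(t+1)^{2k}$ assignments of levels. The sum of their tensors $E$ dominates the corresponding product in (4). We can therefore split the remainder into at most $r^C$ polynomials $e(h)$, each with $|e|\le\Lambda^{-1}E$ for one such $E$. It suffices to realize each of them with $r$-norms at most $r^C$.

*Step 2: the profile of a skeleton.* Call a position a *leaf* if it lies in one member of $\mathcal T$, and a *junction* otherwise. Choose an index $u_T$ for each member and an element $v_a$ for each junction, subject to $v_a\in N_{u_T}^{l(T,a)}$ at every incidence of a junction.

Each choice defines a box. At a junction $a$, its side is $\{v_a\}$, with size bound $1$. At a leaf $a\in T$, its side is $N_{u_T}^{l(T,a)}$, with size bound $b_{(T,a)}$. Give the box the weight
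$$\Lambda^{-1}\prod_T\varepsilon_{u_T}\prod_{x\text{ incidence of a leaf}}b_x^{1/2}.$$
These boxes represent $\Lambda^{-1}E$ in the form of Definition 4.

To bound the load at a position $d$, root the incidence tree at $d$ and sum inward using (2). A member $T$ with parent $a$ contributes at most $\Lambda b_{(T,a)}^{-j}$. A junction $a$ with parent $T$ contributes at most $b_{(T,a)}$. The factors $\Lambda$ absorb the initial $\Lambda^{-1}$.

For $x=(T,a)$, let $\sigma(x)$ be the set of positions that stay connected to $a$ when the edge $x$ is deleted from the incidence tree. We have obtained the loads $D_d=\prod_xb_x^{\gamma_d(x)}$, where
$$\gamma_d(x)=\begin{cases}\tfrac12-j\,\mathbf 1[d=a]&\text{if }a\text{ is a leaf},\\[2pt]-j&\text{if }a\text{ is a junction and }d\in\sigma(x),\\[2pt]1&\text{if }a\text{ is a junction and }d\notin\sigma(x).\end{cases}$$

Consider a list of $2j$ positions that contains every leaf, and at least two elements of $\sigma(x)$ for every incidence $x$ of a junction. In the product of the loads along this list, the exponent of $b_x$ is at most $j-j=0$ for a leaf, and at most $-2j+(2j-2)<0$ for a junction. So this product is at most $1$.

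*Step 3: realizing each piece.* There are three cases.

(a) *$i\le2j$.* Every position occurs in the cost, and $|\sigma(x)|\ge2$ at every junction. By Step 2 the cost is at most $1$, and Lemma 5 applies.

(b) *$i=2j+1$, and no member of size $2$ contains a leaf.* Since $\mathcal T$ has at least two members, it has a junction. In this case $|\sigma(x)|\ge3$ at every junction. The cost is at most the product of all loads except that of one chosen junction. By Step 2 this product is at most $1$, and Lemma 5 applies.

(c) *$i=2j+1$, and some member is $\{a,z\}$ with $z$ a leaf.* Make $z$ the first position. Let $b$ be the size bound at its incidence. For fixed $v_a$, consider the factor of $E$ belonging to $\{a,z\}$, as a function of $v_z$. By (2), its entries are at most $\Lambda b^{-j}$ and their sum is at most $\Lambda b$. Its Euclidean norm is therefore at most $1$.

It follows that $|e_g|\le\Gamma\Lambda^{-1}E'$, where $E'$ belongs to the skeleton on $2j$ positions obtained by deleting $\{a,z\}$. By case (a), $e_g$ has a profile of cost at most $\Gamma^{2j}$. Apply Lemma 5 conditionally on $g$, and then Lemma 4. Here $e^*(h)=0$, since its order is $4j>k$. So $e(h)$ is realized with $r$-norms at most $r^C$.

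*Step 4: the random set.* Adding $Z^0$ and all the pieces independently gives a vector $Z$ that realizes $F$, with $\|Z_v\|_r\le r^{C}$. Choose $C_1$ so large that $\delta r^C\le1/e$, and put
$$\omega_v=\tfrac14R(\{v\})(1+\delta Z_v).$$
By (3), $\mathbb E\,\omega^S=4^{-|S|}R(S)$ for $|S|\le k$.

By Markov's inequality, the event that some $|\delta Z_v|$ exceeds $1$ has probability at most $ne^{-r}$. On this event let $W=\emptyset$. Otherwise every $\omega_v$ lies in $[0,1]$, because $R(\{v\})\le2$, and we put each $v$ in $W$ independently with probability $\omega_v$.

Since $r\ge2k$, we have $\|\omega_v\|_{2k}\le1$, and hence $\|\omega^S\|_2\le1$. The Cauchy–Schwarz inequality now gives the stated error bound. ∎

### A.3. Proof of Theorem 2

Write $\lambda=\lambda_k$ and $t=\lceil\log_2n\rceil$.

**Lemma 7 (Orientation).** *The edges of the conflict graph can be oriented and assigned levels $0,\dots,t$ so that, at every vertex:*

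1. *the out-neighbors of level $l<t$ have mass at most $2^{l+3}\lambda$;*
2. *the in-neighbors of level $l\le t$ have mass at most $4^j2^{-jl}\lambda$.*

*Proof.* The operator $M$ is self-adjoint for the weights $p$. It therefore has norm $\lambda$ also for the conjugate exponent $q/j$. For $f\ge0$, let
$$Hf=Mf/\lambda+\big(M(f^j)/\lambda\big)^{1/j}.$$
The map $H$ is continuous, subadditive and positively homogeneous, and $\|Hf\|_q\le2\|f\|_q$. So $w=\sum_{m\ge0}4^{-m}H^m\mathbf 1$ is finite and positive, and $Hw\le4w$. In particular,
$$Mw\le4\lambda w,\qquad M(w^j)\le4^j\lambda w^j.$$
Orient each edge as $u\to v$ with $w_u\ge w_v$, and give it level $\min\{t,\lfloor\log_2(w_u/w_v)\rfloor\}$. The two inequalities give the two claims. ∎

**Theorem 2.** *Fix $k\ge2$. For every graph on $n$ vertices and all marginals, a $k$-independent model exists whenever $\lambda_k\le cL^{-C}$.*

*Proof.* Let $r=C_2L$, with $C_2$ a sufficiently large constant. Let $\Lambda$ be as in Lemma 6, and assume that
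$$\lambda\le\frac{\Lambda}{16(8r)^j}.$$
In particular, $p_v\le\lambda\le1/64$ for all $v$. Take the orientation of Lemma 7.

*Sampling.* Form $Y$ by including each $v$ independently with probability $8p_v$. For every $u\in V$, let $N_u^l$ be the set of its level-$l$ out-neighbors that lie in $Y$. Put
$$\varepsilon_u=-\ln(1-8p_u)\le16p_u,\qquad b_l=2r\,2^l.$$
The second condition in (2) holds for every $Y$, since
$$\sum_{u:\,v\in N_u^l}\varepsilon_u\le16\cdot4^j2^{-jl}\lambda=16(8r)^j\lambda\,b_l^{-j}\le\Lambda b_l^{-j}.$$
Call $Y$ *good* if the first condition in (2) also holds. If $Y$ is good, draw $W\subseteq Y$ from Lemma 6. Otherwise let $W=\emptyset$. Define
$$X=\{v\in W:\ v\text{ has no in-neighbor in }Y\}.$$
This set is always conflict-free.

*Approximate moments.* Fix a conflict-free set $S$ with $1\le|S|\le k$. Its set $I$ of in-neighbors is disjoint from $S$. Let $\mathcal E$ be the event that $S\subseteq Y$ and $I\cap Y=\emptyset$. On $\mathcal E$, the quantity $R(S)$ of Lemma 6 has the fixed value
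$$R=\prod_{u\in I}(1-8p_u)^{-1}\ge1,$$
and $\Pr[\mathcal E]=8^{|S|}p^S/R$.

Conditionally on $\mathcal E$, for $l<t$, the size $|N_u^l|$ is at most $k$ plus a sum of independent Bernoulli variables of mean at most $64\lambda2^l\le2^l$. By Fact 2, it exceeds $b_l$ with probability at most $2^{-r}$. At level $t$ we always have $|N_u^t|\le n\le b_t$. So, conditionally on $\mathcal E$, the set $Y$ is good with probability at least $1-nt2^{-r}$. Lemma 6 now yields
$$\Pr[S\subseteq X]=2^{|S|}p^S(1+\eta_S),\qquad|\eta_S|\le\eta:=4^k(ne^{-r})^{1/2}+nt2^{-r}.$$

*Exact moments.* Put $\eta_S=0$ for all other sets $S$, including $\emptyset$. We seek a random set $X'$ with
$$\Pr[S\subseteq X']=\frac{2^{-|S|}}{1+\eta_S}\qquad(|S|\le k).$$
Equivalently, the signs $\xi_v=2\cdot\mathbf 1[v\in X']-1$ must satisfy
$$\mathbb E\xi^S=\sum_{T\subseteq S}\frac{(-1)^{|S\setminus T|}}{1+\eta_T}\qquad(1\le|S|\le k).$$
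There are at most $n^k$ such moments. When $\eta\le1/2$, each is at most $2^{k+1}\eta$ in absolute value. For $C_2$ large enough, $n^{k/2}2^{k+1}\eta\le3^{-k}$, so $X'$ exists by Lemma 3.

Draw $X'$ independently of $X$. Then $X\cap X'$ is conflict-free, and it contains every conflict-free set $S$ of size at most $k$ with probability exactly $p^S$. It is therefore a $k$-independent model. ∎
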